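# Truthful Aggregation Weights at Polylogarithmic Cost for Committed Models with Immutable, Independent Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When model providers value the weight their predictions receive in a pool, learning those weights invites misreporting. The best known exactly truthful rule for forward-looking agents has regret $\tilde O(\sqrt{MT})$ against the best of $M$ models over $T$ questions. We consider agents who commit to their reports before outcomes are seen, and whose beliefs are immutable and independent across questions. For them, we show that *every* rule for weighting a linear pool can be made exactly truthful. On every sequence of $K$-outcome questions, the conversion adds only $O(\log M\log(MTK))$ to the total Brier loss. A variant adds $O(\log M\log^2(MTK))$ to the total log loss. The original rule may be a centralized stacker, a router, or a function of self-reported wagers. The conversion is explicit but takes exponential time. We also prove that truthful pooling requires Brier regret $\Omega(\sqrt T)$ if beliefs are mutable, and, for two agents, if truthfulness must hold after every history.

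## 1 Introduction

A platform that pools predictions from several language models must decide how much weight each one gets. Weight can bring traffic and reputation, so providers may choose their reports to increase it. Accurate weighting methods, such as Bayesian model averaging, stacking and learned routing, are not designed with this in mind.

Luo, Pennock and Wang [1] raise this concern and propose WALLA, a family of wagering mechanisms that use wagers as weights. Their experiments compare well with centralized stacking. Their incentive guarantee, however, concerns payouts: a provider who also values weight can obtain more of it by wagering more. In their Appendix A, they show that an untruthful wagering mechanism reproduces Bayesian model averaging and has constant regret. They interpret the gap to the $O(\sqrt{T\log M})$ bound of Freeman et al. [2] as a tradeoff between regret and incentive compatibility.

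This leaves two questions. Is that tradeoff real? Can truthful weights provably match a centralized aggregator? The answers depend on two features of the setting in [1]: whether the base models are frozen, and whether beliefs are *immutable*, meaning that an agent learns nothing about the outcome from the other reports.

**Our contribution.** For committed agents with immutable, independent beliefs, we convert any weighting rule into an exactly truthful one at polylogarithmic cost in total loss (Theorem 3.1). Honest predictions maximize an agent's expected weight in every round at once, and exaggerating a wager or confidence score gains nothing. For fixed $M$ and $K$, this gives truthful stacking with Brier regret $O(\log T)$, which is the optimal order even without incentives.

We then prove that the tradeoff is real under mutable beliefs (Theorem 4.1) and, for two agents, without commitment (Theorem 4.2). The table shows the dependence on $T$. All incentive requirements assume independence across questions.

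| Incentive requirement | Brier regret of the pool | Benchmark |
|---|---|---|
| None | $O(1)$ [9] | best model |
| Committed, immutable beliefs | $O(\log T)$ (Theorem 3.1) | **any given weighting rule** |
| Committed, mutable beliefs | $\Omega(\sqrt T)$ (Theorem 4.1) | best model |
| Every history, immutable beliefs, $M=2$ | $\Omega(\sqrt T)$ (Theorem 4.2) | best model |
| Every history, mutable beliefs | $O(\sqrt T\log T)$ [3] | best model |

### 1.1 Related Work

**Learning from strategic experts.** Roughgarden and Schrijvers [7] study experts who value unnormalized weights. Freeman et al. [2] use wagering mechanisms to handle normalized weights, with regret guarantees for myopic experts. For forward-looking experts, Frongillo et al. [4] obtain approximate truthfulness with $O(\sqrt T)$ regret. Komiyama, Mehta and Mortazavi [3] obtain exact truthfulness with $O(\sqrt{MT}\log T)$ regret.

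The incentive notion in [3] is stronger than that of our upper bound, and our lower bounds show that it cannot give logarithmic regret. We know of no better exactly truthful bound under our weaker notion. A $\sqrt T$ lower bound is classical when the learner must *select* one expert, and [8] gives a lower bound for a particular truthful bandit algorithm. To our knowledge, no earlier result separates truthful from unrestricted *pooling*.

**Wagering mechanisms and forecasting competitions.** Immutable beliefs are the standard assumption for wagering mechanisms [6]. Our committed notion applies the definition of a truthful competition in [4] to every round. The mutable version is the belief independence of Witkowski et al. [5]. The separability arguments in our lower bounds are related to those of Lambert et al. [6].

**Techniques.** Our construction combines several known tools:

- Likelihood comparisons of strategic experts appear in [12], and agent-chosen Neyman–Pearson tests in [13].
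- Our random priors follow perturbed-leader algorithms [14], and our Hellinger argument follows the analysis of tempered posteriors [15].
- Switching algorithms when a statistical check fails is used in [16].
- Absorbing small incentive errors in a strictly truthful mechanism is used in [17].
- Our exact correction uses Kergin interpolation [18].

## 2 Preliminaries

**Predictions and weighting rules.** There are $M\ge2$ agents and $T$ questions, with outcomes in a set $\mathcal Y$ of size $K\ge 2$. In round $t$, agent $i$ reports a prediction $p_i^t\in\Delta(\mathcal Y)$ and a *message* $m_i^t$. The message may be anything, such as a wager, a confidence score or a hidden state. The questions are fixed and omitted from the notation.

A *weighting rule* maps the reports through round $t$ and the outcomes before round $t$ to weights $w^t$ in the simplex $\Delta_M$. The pool is $w^t\cdot p^t=\sum_i w_i^tp_i^t$. We evaluate it with the Brier loss $\ell(p,y)=\|p-\delta_y\|_2^2\in[0,2]$ or the log loss $\ell(p,y)=-\ln p[y]$. For log loss, rounds in which every agent gives the outcome probability zero contribute zero to regret.

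**Incentive properties.** Agent $i$ has beliefs $q_i^t\in\Delta(\mathcal Y)$ and values a nonnegative combination of her weights $w_i^1,\dots,w_i^T$. The coefficients are unknown, so we require truthfulness for each round's weight.

**Definition 2.1 (Committed truthfulness).** A rule is *truthful* if the following holds for every $i$, $t$, belief sequence $q_i$, and fixed reports of the other agents. With outcomes drawn independently as $y^s\sim q_i^s$,
$$\mathbb E\,w_i^t(q_i,m_i)\ \ge\ \mathbb E\,w_i^t(p_i,m_i')$$
for all prediction sequences $p_i$ and all message sequences $m_i,m_i'$. It is *strictly truthful* if the inequality is strict whenever $p_i^s\ne q_i^s$ for some $s<t$.

This describes a provider who can tune her model freely before deployment, but cannot revise it as outcomes arrive. Our lower bounds concern two variants. In both, messages are held fixed and strictness is not required.

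**Definition 2.2 (Mutable beliefs).** A rule is *truthful under mutable beliefs* if the inequality holds when agent $i$ regards the pairs $(y^s,p_{-i}^s)$ as independent across rounds, each with an arbitrary finitely supported law. Here $q_i^s$ is the marginal law of $y^s$.

**Definition 2.3 (Sequential truthfulness).** A rule is *sequentially truthful* if, for every $s\le t$ and every history before round $s$, the inequality of Definition 2.1 holds for the predictions in rounds $s,\dots,t$.

## 3 Design of Truthful Weighting Rules

We state the main result in Section 3.1 and prove it in three steps. Section 3.2 builds a nearly truthful tournament. Section 3.3 shows that its weights can be replaced arbitrarily on an event that every agent's report makes very unlikely, and then corrected to be exactly truthful. Section 3.4 shows that falling far behind the reference rule is such an event.

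### 3.1 Main Result

**Theorem 3.1 (Truthful conversion).** Let $a$ be any weighting rule, and fix one of the two losses. There is a weighting rule $w$, strictly truthful in the sense of Definition 2.1, such that for all reports and outcomes,
$$\sum_{t=1}^T\Big[\ell(w^t\cdot p^t,y^t)-\ell(a^t\cdot p^t,y^t)\Big]\le
\begin{cases}C\ln M\,\ln(MTK)&\text{for Brier loss},\\ C\ln M\,\ln^2(MTK)&\text{for log loss},\end{cases}$$
where $C$ is an absolute constant.

The reference rule $a$ need not be continuous, monotone or accurate, and the loss bound does not require any agent's belief to be correct. The construction knows $T$ and evaluates $a$ on counterfactual outcome sequences.

**Corollary 3.2 (Truthful selection, routing and stacking).** Under Definition 2.1, each of the following Brier regret bounds is attained by a strictly truthful rule:

1. $O(\log M\log(MTK))$ against the best model.
2. $O(\log|\Pi|+\log M\log(MTK))$ against the best member of any finite class $\Pi$ of weighting rules.
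3. $O(M\log(T+1)+\log M\log(MTK))$ against the best fixed weight vector.

*Proof.* The Brier loss is $1/4$-exp-concave. Exponentially weighted averaging therefore has regret $O(\log|\Pi|)$ over a finite class [9], and $O(M\log(T+1))$ over $\Delta_M$ [10]. These averages are weighting rules, so Theorem 3.1 applies. ∎

The $\log T$ dependence in part 3 is necessary even without incentives. With two constant, opposite predictions, the problem is online mean estimation under squared loss [11].

**Remark 3.3 (Wagers and influence).** Let the messages be wagers, and let $a$ weight agents in proportion to them, as in WALLA. Keep WALLA's payouts but pool with $w$. Truthful predictions and best-response wagers maximize expected payout [1]. By Theorem 3.1, they also maximize expected weight. They therefore remain optimal for the committed agents of Definition 2.1, however much those agents value influence.

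**Parameters.** We make no attempt to optimize constants. Set
$$N=100MTK,\quad \nu=N^{-2},\quad \kappa=N^{-3},\quad L=41\ln N,\quad \alpha=e^{-L}=N^{-41},\quad \beta=\alpha^2M^{-L-1}.$$

### 3.2 The Likelihood Tournament

Fix a number $n<T$ of resolved questions. For $x\in\Delta(\mathcal Y)^n$, let $P_x$ be the product law on $\mathcal Y^n$ and $\mathbb E_x$ its expectation. We use the norm $\|x\|=\sum_s\|x^s\|_1$, and call $x$ *interior* if all its entries are at least $\kappa$. The tournament takes interior sequences $r_1,\dots,r_M$ as input. We write $P_j$ and $\mathbb E_j$ when $x=r_j$.

**Definition 3.4 (Likelihood tournament).** Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $\{1,\dots,M\}$, and set $\theta_j=\xi_j^{-L}$. Relabel the agents so that $\theta_1\ge\dots\ge\theta_M$, breaking ties by name.

Give $\Omega=\mathcal Y^n\times[0,1]$ the product of counting and Lebesgue measure, and view each $P_x$ as a density on $\Omega$. Let $\Lambda_j=\theta_jP_j$. Agent 1 initially holds every point, and we set $R_1=\Omega$ and $H_1=\Lambda_1$. For $i=2,\dots,M$:

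1. Define agent $i$'s menu of tests and its value by
$$\Phi_i=\Big\{\phi:\Omega\to[0,1]\ :\ \int\phi H_{i-1}\le\alpha\theta_i\Big\},\qquad V_i(x)=\max_{\phi\in\Phi_i}\mathbb E_x\phi .$$
2. Form $R_i$ by taking points in decreasing order of $P_i/H_{i-1}$, with a fixed tie-breaking rule, until $\int_{R_i}H_{i-1}=\alpha\theta_i$.
3. Agent $i$ takes over the points of $R_i$ where $\Lambda_i\ge H_{i-1}$. Set $H_i=\Lambda_i$ there and $H_i=H_{i-1}$ elsewhere.

Within $\{y\}\times[0,1]$, let $\phi_i(y)$ be the measure of $R_i$, and let $b_i^\xi(y)$ be the measure that agent $i$ holds at the end. The *tournament weights* are $b=\mathbb E_\xi b^\xi$, under the original names.

The menu $\Phi_i$ depends only on earlier agents. By the Neyman–Pearson lemma,
$$\mathbb E_x\phi_i\le V_i(x),\quad\text{with equality at }x=r_i. \tag{1}$$
So an agent obtains her best test by reporting her belief. She also expects to keep almost all of $R_i$.

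**Lemma 3.5.** The tournament has the following properties.

(a) For every $\xi$, we have $b_i^\xi\le\phi_i$ and $\mathbb E_i[\phi_i-b_i^\xi]\le M\alpha$.

(b) For every $\xi$ and $i\ge2$, we have $\mathbb E_1\phi_i\le\alpha$.

(c) For every $y$, we have $b_j(y)\le11\sigma_j(y)$, where $\sigma_j=P_j^{1/L}/\sum_kP_k^{1/L}$.

*Proof.* Note that $H_1\le\dots\le H_M$.

(a) Agent $i$ holds only points of $R_i$. On the points of $R_i$ that she fails to take, $P_i<H_{i-1}/\theta_i$, so their $P_i$-measure is at most $\alpha$. On the points she takes, $P_i\le H_{k-1}/\theta_i$ for all $k>i$. Those that lie in $R_k$ therefore have $P_i$-measure at most $\alpha\theta_k/\theta_i\le\alpha$. Sum over $k$.

(b) This follows from $P_1\le H_{i-1}/\theta_1$ and $\theta_i\le\theta_1$.

(c) The set $\{\alpha\Lambda_i>H_{i-1}\}$ is an upper level set of $P_i/H_{i-1}$, and the integral of $H_{i-1}$ over it is at most $\alpha\theta_i$. Agent $i$ therefore takes this set, up to null sets. Hence $H_M\ge\alpha\Lambda_k$ almost everywhere, for all $k$.

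Taking $L$-th roots, $b_j^\xi(y)>0$ requires $\sigma_j/\xi_j\ge e^{-1}\sigma_k/\xi_k$ for all $k$. In the original names, this says
$$\xi_j\le eM\sigma_jZ,\qquad Z=\min_{k\ne j}\frac{\xi_k}{M\sigma_k}.$$
Since $Z$ is independent of $\xi_j$, we get $b_j\le e\sigma_j\mathbb EZ$. Moreover,
$$\Pr(Z>z)\le\prod_{k\ne j}(1-z\sigma_k+1/M)^+\le e^{1-z(1-\sigma_j)},$$
so $\mathbb EZ\le2/(1-\sigma_j)$. If $\sigma_j\le1/2$, then $b_j\le4e\sigma_j<11\sigma_j$. Otherwise the claim is trivial. ∎

### 3.3 From Approximate to Exact Truthfulness

The remaining incentive errors are small, but they are first order in the size of a misreport. We remove their first-order parts with transfers that sum to zero.

Two functions $f,g$ on $\mathcal Y^n$ *match at $r$* if $x\mapsto\mathbb E_xf$ and $x\mapsto\mathbb E_xg$ have the same value and first derivative at $r$. Interior sequences $r,r'$ are *far* if $\|r^s-r'^s\|_\infty\ge N^{-4}$ for at least three indices $s$, and *near* otherwise. If they are near, every $x$ on the segment between them satisfies
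$$P_x\le\kappa^{-2}(1+1/N)^n\min\{P_r,P_{r'}\}\le2N^6\min\{P_r,P_{r'}\}. \tag{2}$$

The $k$-th derivative of $\bar f(x)=\mathbb E_xf$ is a sum over $k$ distinct indices, with $x$ replaced at each index by the corresponding direction. For interior $x$, this gives
$$|D^k\bar f(x)[v_1,\dots,v_k]|\le N^{3k}\,\mathbb E_x|f|\,\prod_{l=1}^k\|v_l\|. \tag{3}$$

**Lemma 3.6 (Two-point interpolation).** Let $r,r'$ be interior, with $\mathbb E_r|f|\le\varepsilon$ and $\mathbb E_{r'}|f'|\le\varepsilon$. Suppose that $r,r'$ are far or that $f=f'$. Then some $g$ with $\|g\|_\infty\le N^{19}\varepsilon$ matches $f$ at $r$ and $f'$ at $r'$.

*Proof.* See Appendix A.1. ∎

**Proposition 3.7 (Exact correction).** There are functions $G_i(x;r_{-i})$ with the following property. Take any interior profile, any event $S\subseteq\mathcal Y^n$ with $P_j(S)\le\beta$ for all $j$, and any map $a:\mathcal Y^n\to\Delta_M$. Let $u=a$ on $S$ and $u=b$ elsewhere. Then there is $F:\mathcal Y^n\to\mathbb R^M$ with $\sum_iF_i=1$ and $\|F_i-u_i\|_\infty\le N^{-14}$ such that, for all interior $x$,
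$$\mathbb E_xF_i\le G_i(x;r_{-i})+N^{-5}\|x-r_i\|^2,\quad\text{with equality at }x=r_i. \tag{4}$$

The function $G_i$ does not depend on $r_i$, $S$ or $a$. This is why control over the reference rule will be worth nothing to an agent.

*Proof.* It suffices to prove the statement for each $\xi$ and average. Fix $\xi$, and let $f=a$ on $S$ and $f=b^\xi$ elsewhere.

*Step 1: the replacement is almost on the menu.* For $i\ge2$, use $H_{i-1}\le\sum_jP_j$ and $\theta_i\ge M^{-L}$ to get
$$\int_{R_i\cup S}H_{i-1}\le\alpha\theta_i+M\beta\le(1+\alpha)\alpha\theta_i.$$
Thus $\mathbf 1_{R_i\cup S}/(1+\alpha)\in\Phi_i$. For every $x$, it follows that
$$\mathbb E_xf_i\le P_x(R_i\cup S)\le V_i(x)+\alpha. \tag{5}$$

*Step 2: ideal payoffs.* Let $\gamma=N^7\alpha$. Set $G_1=1$ and $\psi_1=1$. For $i\ge2$, set
$$G_i=(V_i-\gamma)^+,\qquad \psi_i=\begin{cases}\phi_i-\gamma&\text{if }V_i(r_i)>\gamma,\\0&\text{otherwise.}\end{cases}$$
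By (1), $\mathbb E_x\psi_i\le G_i(x)$, with equality at $x=r_i$.

For $i\ge2$, we have $\mathbb E_i|\phi_i-\psi_i|\le\gamma$. Lemma 3.5 then gives
$$\mathbb E_i|f_i-\psi_i|\le\gamma+M\alpha+\beta\le2\gamma,\qquad \mathbb E_1f_i\le\alpha+\beta.$$
Since $f_1-\psi_1=-\sum_{i\ge2}f_i$, also $\mathbb E_1|f_1-\psi_1|\le2\gamma$.

*Step 3: transfers.* Fix $i\ge2$. If $r_i$ and $r_1$ are near, then (2) and Lemma 3.5(b) give $V_i(r_i)\le2N^6\alpha\le\gamma$, so $\psi_i=0$. Lemma 3.6 therefore applies whether they are near or far. It yields $g_i$ that matches $f_i-\psi_i$ at $r_i$ and matches $f_i$ at $r_1$, with $\|g_i\|_\infty\le2N^{26}\alpha$.

Set $g_1=-\sum_{i\ge2}g_i$, which matches $f_1-\psi_1$ at $r_1$. Let $F=f-g$. Then $\sum_iF_i=1$ and $\|g_i\|_\infty\le N^{27}\alpha=N^{-14}$ for all $i$. The remainder $\rho_i=F_i-\psi_i$ matches zero at $r_i$, and $\mathbb E_i|\rho_i|\le N^{28}\alpha$. In particular, (4) is an equality at $x=r_i$.

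*Step 4: the inequality.* Let $d=\|x-r_i\|$. If $d\le N^{-4}$, then $P_{x'}\le e^{d/\kappa}P_i\le2P_i$ for all $x'$ between $r_i$ and $x$. Taylor's theorem and (3) give
$$\mathbb E_xF_i=\mathbb E_x\psi_i+\mathbb E_x\rho_i\le G_i(x)+N^{34}\alpha d^2.$$
If $d>N^{-4}$, use (5) for $i\ge2$ and $f_1\le1$ for $i=1$. This gives
$$\mathbb E_xF_i\le G_i(x)+\gamma+\alpha+N^{27}\alpha\le G_i(x)+N^{36}\alpha d^2.$$
Since $N^{36}\alpha=N^{-5}$, both cases prove (4). ∎

### 3.4 Switching to the Reference Rule

For a prediction $p$, let $\tilde p=(1-\nu)p+\nu\,\mathrm{Unif}(\mathcal Y)$. Smoothed sequences are interior. Let $b^t$ and $\sigma^t$ be the vectors of Section 3.2, computed from the smoothed predictions in rounds before $t$. Define
$$\hat b_j^t=(1-M\kappa)b_j^t+\kappa,\qquad X_t=\ell(\hat b^t\cdot p^t,y^t)-\ell(a^t\cdot p^t,y^t).$$
For fixed reports, these are functions of the outcome sequence.

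Let $\lambda=1/16$ for Brier loss and $\lambda=1/(1+\ln(1/\kappa))$ for log loss. Write $h(p,q)=\sum_y(\sqrt{p[y]}-\sqrt{q[y]})^2$ for the squared Hellinger distance.

**Lemma 3.8.** For every history and agent $k$, we have $\lambda X_t\le1$ and
$$\mathbb E_{y^t\sim p_k^t}\,e^{\lambda X_t}\le1+9h(p_k^t,\hat b^t\cdot p^t).$$

*Proof.* See Appendix A.2. ∎

Set $z=\ln(2/\beta)$ and $B=(300L\ln M+601z+1)/\lambda$, so that $B=O(L\ln M/\lambda)$. The *switch event* at round $t$ is
$$S^t=\{X_1+\dots+X_s>B\text{ for some }s<t\}.$$

**Lemma 3.9 (No agent expects a switch).** For all reports and all $k$ and $t$, the event $S^t$ has probability at most $\beta$ when outcomes are drawn independently as $y^s\sim\tilde p_k^s$.

*Proof.* Let $D_s=\sum_j\sigma_j^s\,h(\tilde p_j^s,\tilde p_k^s)$, which is determined before $y^s$ is drawn. Let
$$Z_s=\frac1M\sum_j\prod_{l\le s}\left(\frac{\tilde p_j^l[y^l]}{\tilde p_k^l[y^l]}\right)^{1/L}\ \ge\ \frac1M .$$
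Since $L\ge2$, Jensen's inequality gives
$$(Z_s/Z_{s-1})^{L/2}\le\sum_j\sigma_j^s\sqrt{\tilde p_j^s[y^s]/\tilde p_k^s[y^s]}.$$
The right side has conditional mean $1-D_s/2$. Hence $Z_s^{L/2}\exp(\frac12\sum_{l\le s}D_l)$ is a supermartingale starting at 1. With probability at least $1-e^{-z}$,
$$\sum_{s<t}D_s\le L\ln M+2z. \tag{6}$$

Next, $h(p,\tilde p)\le2\nu$, so the triangle inequality gives $h(p,q)\le3h(\tilde p,\tilde q)+12\nu$. By convexity of $h$ and Lemma 3.5(c),
$$h(p_k^s,\hat b^s\cdot p^s)\le3(11D_s+2M\kappa)+12\nu\le33D_s+15\nu .$$
Drawing $y^s$ from $\tilde p_k^s$ instead of $p_k^s$ adds at most $e\nu$ to the bound in Lemma 3.8. The conditional mean of $e^{\lambda X_s}$ is therefore at most
$$1+297D_s+138\nu\le\exp(300D_s+1/T).$$
By Ville's inequality, with probability at least $1-e^{-z}$,
$$\lambda\sum_{l\le s}X_l\le300\sum_{l\le s}D_l+1+z\quad\text{for all }s<t.$$
Together with (6), this excludes $S^t$ with probability at least $1-2e^{-z}=1-\beta$. ∎

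*Proof of Theorem 3.1.* In round $t$, apply Proposition 3.7 with $n=t-1$, the smoothed predictions, the event $S^t$ and the map $a^t$. Call the result $F^t$. Let $\tilde y$ be the past outcomes, each independently resampled from the uniform law with probability $\nu$. Define
$$w^t=(1-\nu)\,\mathbb E[F^t(\tilde y)\mid y]+\nu W^t,\qquad
W_i^t=\frac1M+\frac1{4MT}\sum_{s<t}\Big(\frac1M\sum_j\ell_j^s-\ell_i^s\Big),$$
where $\ell_j^s$ is agent $j$'s Brier loss in round $s$. The term $W^t$ is a weighted-score wagering mechanism with equal wagers [6].

*Feasibility.* The weights sum to 1, and $W_i^t\ge1/(2M)$. Let $u^t=a^t$ on $S^t$ and $u^t=b^t$ elsewhere. Since $\tilde y=y$ with probability at least $(1-\nu)^{T-1}$,
$$w_i^t\ge(1-\nu)^Tu_i^t+\frac{\nu}{2M}-N^{-14}\ge(1-1/N)u_i^t+\kappa. \tag{7}$$

*Truthfulness.* If $y$ has law $P_{q_i}$, then $\tilde y$ has law $P_{\tilde q_i}$. Let $d=\|p_i-q_i\|$, taken over rounds before $t$. By (4), truthful predictions with any messages give $\mathbb EF_i^t=G_i(\tilde q_i;\tilde p_{-i})$. Predictions $p_i$ with any messages give at most this value plus $N^{-5}d^2$.

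The same misreport lowers $\mathbb EW_i^t$ by
$$\frac{1-1/M}{4MT}\sum_{s<t}\|p_i^s-q_i^s\|_2^2\ge\frac{d^2}{8MT^2K}\ge N^{-2}d^2.$$
It therefore lowers $\mathbb Ew_i^t$ by at least $(N^{-4}-N^{-5})d^2$. This proves strict truthfulness.

*Loss.* Let $v^t=a^t$ on $S^t$ and $v^t=\hat b^t$ elsewhere. This rule follows $a$ permanently once its regret to $a$ exceeds $B$. Since $X_t\le1/\lambda$, its total regret is at most $B+1/\lambda$.

By (7), $w^t\ge(1-1/N)v^t$ coordinatewise. For either loss, using $w^t$ in place of $v^t$ thus costs at most $2/N$ per round. The regret of $w$ to $a$ is at most $B+1/\lambda+1=O(\ln M\ln N/\lambda)$, as claimed. ∎

## 4 Lower Bounds: Mutable Beliefs and Sequential Reports

In this section outcomes are binary, and we identify a prediction with the probability it gives to outcome 1.

### 4.1 Mutable Beliefs

The hard instances are stylized versions of the private-context scenario in [1]: an agent either sees the answer or knows nothing. We show that truthful weights cannot, in expectation, depend on how the agents' access to the answer is correlated.

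**Theorem 4.1.** Let $M\ge2$, and let $w$ be truthful under mutable beliefs. For either loss, its regret against the best model is at least $\sqrt T/128$ on some sequence.

*Proof.* Agents $3,\dots,M$ always predict $1/2$. For $c_1,c_2\in\{0,1\}$, let $Q_{c_1c_2}$ be the following law of one round. The outcome $y$ is uniform. Agent $i\in\{1,2\}$ predicts $y$ if $c_i=1$, in which case she is *informed*, and predicts $1/2$ otherwise.

Fix $t$, and draw earlier rounds independently from these laws. Conditional on agent 1's predictions, the remaining data form a belief as in Definition 2.2 for which her predictions are truthful. We may therefore average her incentive constraints over her predictions.

*Step 1: the current prediction does not matter.* Suppose the others predict $1/2$ in round $t$. Every current prediction of agent 1 is truthful for some belief about $y^t$, and $w^t$ does not depend on $y^t$. All her current predictions thus give the same expected weight, which we call $x_1^t$. Define $x_2^t$ in the same way. Both are expected weights when everyone currently predicts $1/2$.

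*Step 2: correlation does not matter.* Fix $s<t$. Let $g(r,r',y)$ be the value of $x_1^t$ when round $s$ has predictions $r,r'$ and outcome $y$. For $\rho\in\{1/2,1\}$, consider beliefs under which $r'=\rho$ if $y=1$, and $r'=1/2$ if $y=0$. For $1/2\le r<\bar r\le1$, put
$$\Delta_\rho=g(\bar r,\rho,1)-g(r,\rho,1),\qquad \Delta_0=g(r,\tfrac12,0)-g(\bar r,\tfrac12,0).$$
Truthfulness at the beliefs $\bar r$ and $r$ gives
$$\frac{1-\bar r}{\bar r}\,\Delta_0\le\Delta_\rho\le\frac{1-r}{r}\,\Delta_0 .$$
Hence $\Delta_0\ge0$ and $|\Delta_1-\Delta_{1/2}|\le4(\bar r-r)\Delta_0$. Sum over a partition of $[1/2,1]$. The terms $\Delta_0$ total at most 1, so letting the mesh tend to zero gives
$$g(1,1,1)-g(\tfrac12,1,1)=g(1,\tfrac12,1)-g(\tfrac12,\tfrac12,1).$$

The symmetric identity holds for $y=0$. Thus $g$ has the same integral under $Q_{11}+Q_{00}$ as under $Q_{10}+Q_{01}$. Now draw rounds i.i.d. from a mixture of the four laws. Changing one round at a time shows that $x_1^t$ depends only on the two marginal probabilities of being informed. The same holds for $x_2^t$.

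*Step 3: two worlds.* Let $\varepsilon=1/(4\sqrt T)$. The marginals are $(\frac12+\varepsilon,\frac12)$ in world $+$ and $(\frac12,\frac12+\varepsilon)$ in world $-$.

First let the agents be informed independently. The KL divergence between the worlds is $\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon^2$ per round. By Pinsker's inequality, the histories are within total variation distance $1/2$. Since $w_1^t+w_2^t\le1$,
$$x_1^t(+)+x_2^t(-)\le3/2. \tag{8}$$

By Step 2, (8) also holds when the weaker agent is informed only if the stronger one is. Under this coupling, the pool never beats the stronger agent $i$. With probability $\varepsilon$ she alone is informed, and the pool then loses at least $(1-w_i^t)^2/2$ more than she does, under either loss. By Step 1, Jensen's inequality and (8), the expected regrets in the two worlds sum to at least
$$\frac\varepsilon2\sum_t\Big[(1-x_1^t(+))^2+(1-x_2^t(-))^2\Big]\ge\frac{\varepsilon T}{16}=\frac{\sqrt T}{64}.$$
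Some sequence therefore has regret at least $\sqrt T/128$. ∎

### 4.2 Sequential Reports

After an unlikely switch, an agent facing the rule of Section 3 may wish to revise her reports. For two agents, removing all incentives to revise rules out fast rates, even with immutable beliefs.

**Theorem 4.2.** Let $M=2$, and let $w$ be Borel measurable and sequentially truthful. Its Brier regret against the best model is at least $\sqrt T/128$ on some sequence.

*Proof.* See Appendix B. ∎

For Brier loss and fixed $M$, both bounds are tight up to a factor $\log T$. The mechanism of [3] satisfies both incentive notions, and by convexity, pooling with its selection probabilities has regret $O(\sqrt{MT}\log T)$ for $T\ge M$.

## 5 Conclusion

For committed agents with immutable, independent beliefs, truthful weights can match any weighting rule up to polylogarithmic total loss. The tradeoff suggested in [1] does hold under mutable beliefs, and for two agents under sequential truthfulness.

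Our construction sums over outcome sequences, and its guaranteed incentive margin is only inverse polynomial. An efficient version remains open. So do the optimal conversion cost, exact truthfulness for beliefs correlated across questions, and the extension of Theorem 4.2 to three or more agents.

## A Deferred Content from Sec. 3

### A.1 Proof of Lemma 3.6

Suppose a polynomial $\bar g(x)$ is affine in each block $x^s$. Then $\bar g(x)=\mathbb E_xg$, where $g(y)=\bar g(\delta_{y^1},\dots,\delta_{y^n})$. It therefore suffices to construct such a polynomial and bound it on $\Delta(\mathcal Y)^n$.

*Far case.* Number three of the separating indices $1,2,3$. For each such index $k$, choose an outcome $c_k$ with $|r^k[c_k]-r'^k[c_k]|\ge N^{-4}$, and put
$$z_k(x)=\frac{x^k[c_k]-r'^k[c_k]}{r^k[c_k]-r'^k[c_k]}.$$
Then $z_k(r)=1$, $z_k(r')=0$ and $|z_k|\le N^4$.

Write $D\bar f(r)[x-r]=\sum_sA_s(x^s-r^s)$ with each $A_s$ linear. For each $s$, choose distinct $k(s),l(s)\in\{1,2,3\}\setminus\{s\}$. Consider
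$$\bar f(r)\,(z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3)+\sum_sA_s(x^s-r^s)\,z_{k(s)}z_{l(s)}.$$
This polynomial is affine in each block. It has the value and derivative of $\bar f$ at $r$, and zero value and derivative at $r'$. By (3), its absolute value is at most $5N^{12}\varepsilon+2nN^{11}\varepsilon\le6N^{12}\varepsilon$. Add the analogous polynomial for $f'$, with $r$ and $r'$ exchanged.

*Near case.* Here $f=f'$. Put $\delta=r'-r$, $u=x-r$ and $v=x-r'$. We use the Kergin interpolant at the nodes $r,r,r',r'$:
$$\begin{aligned}\bar g(x)={}&\bar f(r)+D\bar f(r)[u]+\int_0^1(1-c)\,D^2\bar f(r+c\delta)[u,u]\,dc\\&+\int_0^1c(1-c)\,D^3\bar f(r+c\delta)[u,u,v]\,dc.\end{aligned}$$
Each derivative involves distinct blocks, so $\bar g$ is affine in each block. Both integrals vanish to second order at $r$, which gives the match there. At $r'$ we have $v=0$, and Taylor's formula gives $\bar g(r')=\bar f(r')$.

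For a direction $\eta$, let $k(c)=D\bar f(r+c\delta)[\eta]$. Integration by parts gives
$$D\bar g(r')[\eta]=k(0)+2\int_0^1(1-c)k'(c)\,dc+\int_0^1c(1-c)k''(c)\,dc=k(1).$$
So the derivatives agree at $r'$ too. Finally, $\|u\|,\|v\|\le N$. By (2) and (3), each of the four terms is at most $2N^{18}\varepsilon$ in absolute value. ∎

### A.2 Proof of Lemma 3.8

Write $p=p_k^t$, $\hat p=\hat b^t\cdot p^t$, $p'=a^t\cdot p^t$ and $X=X_t$.

*Brier loss.* Let $D=\|\hat p-p\|_2^2$ and $D'=\|p'-p\|_2^2$. Then $|X|\le2$, $\mathbb EX=D-D'$ and $X^2\le8\|\hat p-p'\|_2^2\le16(D+D')$. Since $e^c\le1+c+c^2$ for $|c|\le1$,
$$\mathbb Ee^{X/16}\le1+D/8\le1+h(p,\hat p)/2.$$

*Log loss.* Let $\mu=1/\ln(1/\kappa)\le1$, so that $\lambda=\mu/(1+\mu)$. Every weight in $\hat b^t$ is at least $\kappa$, so $p$ and $p'$ are both at most $\hat p/\kappa$. Hence $\lambda X\le1$.

On the support of $\hat p$, put $\zeta=p/\hat p\le1/\kappa$. The weighted AM–GM inequality gives
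$$\mathbb Ee^{\lambda X}=\sum_y(p')^\lambda\big(\hat p\,\zeta^{1+\mu}\big)^{1-\lambda}\le\lambda+(1-\lambda)\sum_y\hat p\,\zeta^{1+\mu}.$$
We claim that
$$\zeta^{1+\mu}-1-(1+\mu)(\zeta-1)\le9(\sqrt\zeta-1)^2.$$
For $\zeta\le4$, the inequality $\zeta^\mu\le1+\mu(\zeta-1)$ bounds the left side by $\mu(\zeta-1)^2\le9(\sqrt\zeta-1)^2$. For $4<\zeta\le1/\kappa$, we have $\zeta^\mu\le e$, so the left side is at most $(e-1)\zeta\le4(e-1)(\sqrt\zeta-1)^2$.

Summing the claim against $\hat p$ gives $\sum_y\hat p\,\zeta^{1+\mu}\le1+9h(p,\hat p)$. ∎

## B Deferred Content from Sec. 4

We prove Theorem 4.2. In this appendix, $a_s,b_s\in[0,1]$ denote the two agents' predictions in round $s$, and $y_s$ denotes the outcome.

Definition 2.3 with $s=t$ shows that an agent's current prediction does not affect her current weight. The two weights sum to 1, so neither current prediction affects either weight. Thus $w_1^t$ is a bounded function $f$ of the first $n=t-1$ rounds.

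**Step 1: differential identities.** Derivatives are taken in the sense of distributions. Define
$$E_sg=a_s\,g|_{y_s=1}+(1-a_s)\,g|_{y_s=0},\qquad \Gamma_s=E_s\partial_{a_s},\qquad J_s=1+(y_s-a_s)\partial_{a_s}.$$
Operators for different rounds commute. By the product rule, $\Gamma_sg=0$ is equivalent to $\partial_{a_s}E_sg=g|_{y_s=1}-g|_{y_s=0}$, and it implies $g=J_sE_sg$.

By sequential truthfulness, $g=E_{s+1}\cdots E_nf$ is a bounded proper scoring rule in $(a_s,y_s)$ for all values of its other arguments. So $E_sg$ is convex in $a_s$ with subgradient $g|_{y_s=1}-g|_{y_s=0}$. Hence $\Gamma_sg=0$.

If $\Gamma_lf=0$ for all $l>s$, then $f=J_{s+1}\cdots J_ng$, and so $\Gamma_sf=0$. Backward induction gives $\Gamma_sf=0$ for every $s$. The same argument applies to agent 2 and $1-f$. Dropping the round index and writing $f_y$ for the value at outcome $y$, we obtain
$$a\,\partial_af_1+(1-a)\,\partial_af_0=0,\qquad b\,\partial_bf_1+(1-b)\,\partial_bf_0=0. \tag{9}$$
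Differentiate the first identity in $b$ and the second in $a$. The resulting linear system is nonsingular on $\{a>b\}$, so there
$$\partial_a\partial_bf_0=\partial_a\partial_bf_1=0. \tag{10}$$

**Step 2: an invariance.** Given a law of $(a,b,y)$ with $a\ge b$, define its *perturbation* as follows. Fix a small $\tau>0$ and let $v=1-5\tau$. Draw $u_1$ and $5\tau-u_2$ independently from one smooth density supported in $[3\tau,4\tau]$. Replace the predictions by $(u_1+va,\,u_2+vb)$, and replace the outcome by a bit with mean $u_1+vy$. For each outcome, the perturbed law has a smooth density with compact support in $\{0<b<a<1\}$.

Draw all rounds but one independently from perturbed laws. Let $g(a,b,y)$ be the expectation of $f$ when the remaining round is the perturbation of the point $(a,b,y)$. As a convolution with smooth kernels, $g$ is smooth on $\{0\le b\le a\le1\}$ and satisfies (10).

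It also satisfies the first identity in (9). Indeed, if $y$ has mean $a$, then the perturbed outcome has conditional mean $u_1+va$, which is agent 1's perturbed prediction. Hence $\partial_ag=(y-a)\mu(a)$ for some smooth function $\mu$, and
$$g(a,b,y)=g(b,b,y)+\int_b^a(y-c)\,\mu(c)\,dc.$$
So $\mathbb Eg$ depends only on the law of $(b,y)$ and on the function
$$m(c)=\mathbb E\big[(y-c)\mathbf 1\{b<c<a\}\big].$$
Changing one round at a time, two laws that share these data give the same $\mathbb Ew_1^t$ when their perturbations are sampled i.i.d.

**Step 3: the instances.** Let $\varepsilon=1/(6\sqrt T)$ and $\eta=2\varepsilon/(\frac12+\varepsilon)\le\frac12$. Let $y$ have mean $\frac12+\varepsilon$, and let $U$ be an independent uniform variable on $[0,1]$. Define two laws:

- Under $Q_+$, set $(a,b)=(1,U)$ if $y=1$, and $(a,b)=(U,0)$ if $y=0$.
- Under $Q'_+$, keep the same $(b,y)$ and set $a=\min\{1,\,b/(1-\eta)\}$.

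Both laws have $m(c)=2\varepsilon c(1-c)$. Their perturbations $\tilde Q_+$ and $\tilde Q'_+$ therefore give the same $\mathbb Ew_1^t$.

Let $\tilde Q_-$ and $\tilde Q'_-$ be the images of these perturbations under $(a,b,y)\mapsto(1-b,1-a,1-y)$. This map exchanges the agents and the outcomes. By symmetry, $\tilde Q_-$ and $\tilde Q'_-$ give the same $\mathbb Ew_2^t$.

Apart from outcome flips of probability $O(\tau)$, the laws $\tilde Q_+$ and $\tilde Q_-$ apply the same random map to bits with means $\frac12+\varepsilon$ and $\frac12-\varepsilon$. The KL divergence between these bits is at most $10\varepsilon^2$. By Pinsker's inequality, the two histories are within total variation distance $\sqrt{5/36}+O(\tau T)$, which is at most $1/2$ for small $\tau$. Combining this with the invariance,
$$\mathbb E_{\tilde Q'_+}[1-w_1^t]+\mathbb E_{\tilde Q'_-}[1-w_2^t]\ge\tfrac12. \tag{11}$$

**Step 4: regret.** Under $Q'_+$, the predictions coincide when $y=0$. When $y=1$, the pool's Brier loss exceeds agent 1's by at least $4(1-w_1^t)(1-a)(a-b)$. Also,
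$$\mathbb E\big[(1-a)(a-b)\mathbf 1\{y=1\}\big]=\big(\tfrac12+\varepsilon\big)\frac{\eta(1-\eta)}6\ge\frac\varepsilon6 .$$
The weight is independent of the current round, and perturbing that round changes expected losses by $O(\tau)$. The expected regret in round $t$ under $\tilde Q'_+$ is therefore at least $\frac23\varepsilon\,\mathbb E[1-w_1^t]-O(\tau)$. The symmetric bound holds under $\tilde Q'_-$.

By (11), the two expected regrets sum to at least $\varepsilon T/3-O(\tau T)=\sqrt T/18-O(\tau T)$. For small $\tau$, some sequence has regret at least $\sqrt T/128$. ∎
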